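# Engineering drift on a ring: When tuning width decides stability in the neural engineering framework

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The neural engineering framework fits a network to desired dynamics on a manifold, but does not specify whether that manifold attracts. For a static angle and identical threshold-linear neurons, Barak and Romani found that wide tuning is stable and narrow tuning is unstable. We ask whether this rule survives when the angle drifts with a position-dependent velocity. For an infinite population with an exact minimum-norm decoder, we derive a formula for the transverse growth rate. At every non-marginal width, a skewed velocity profile reverses the rule. For weak drifts the answer is arithmetic: the rule survives all drifts of sufficiently small slope if and only if the fraction of active neurons is a rational number with an odd denominator. On higher-dimensional spheres, no width has this property. On the ring, spreading the thresholds with a smooth positive density removes the sensitivity to weak drift, and a uniform density makes stability independent of all drift harmonics above the second.

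## 2 Introduction

Recurrent networks are often built by fitting a linear readout along desired trajectories and feeding it back. The neural engineering framework (NEF) is a systematic version of this procedure [1]. The fit constrains the dynamics only at the states used for fitting. Whether the network returns to them after a perturbation depends on how the fit extrapolates.

Barak and Romani [2] solved the NEF for an angle that is static or rotates uniformly, and recovered the ring model [3] without global inhibition. The static ring is stable when more than half of the neurons are active, and unstable when fewer are. We call this the *width rule*. Many tasks need other dynamics on the same ring, such as drift towards preferred values in working memory [4]. Is the width rule a property of the tuning curves, or of the dynamics for which it was derived?

The closest theories treat other targets. Rivkind and Barak [5] analyzed finitely many trained fixed points, and found that stability depends on both the nonlinearity and the targets. Later work covered sinusoids [6] and static manifolds in heterogeneous networks [7]. Transverse exponents of learned attractors have also been measured numerically [8]. Pollock and Jazayeri [9] built rings with prescribed drift, but imposed transverse contraction as part of the fit. Persistence theory [10] shows that a stable ring survives small changes to the network. It does not say that a small change to the task requires only a small change to the network.

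Here we solve the stability problem for any drift that the NEF can implement exactly. We then determine the widths at which the rule tolerates weak drift, and examine heterogeneous thresholds and higher-dimensional features. The longer proofs are in the appendices.

## 3 General framework

We work in the limit of infinitely many neurons. Each has a uniformly distributed preferred angle $\theta$, an encoder $\phi=(\cos\theta,\sin\theta)$, and a nonlinearity $f$ drawn independently of $\theta$. We write $\langle\cdot\rangle$ for an average over an angle and $E$ for an average over nonlinearities. We consider two kinds of population:

- **Threshold-linear:** $f(z)=[z-c]_+$ with $|c|<1$. For *identical* neurons, $c=\cos\theta_C$ with $0<\theta_C<\pi$. On the ring, a fraction $\theta_C/\pi$ of them receive input above threshold.
- **Smooth:** $f$ and each of its derivatives are bounded on bounded intervals, uniformly over the population.

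Following Appendix A of [2], the network is $\dot r=-r+f(Jr)$ with $J=\phi W$. We identify the feature plane with $\mathbb C$ and write the decoder as $Wr=E\langle wr\rangle$, with $w$ square integrable. The decoded feature $x=Wr=\rho e^{i\psi}$ then obeys

$$\dot x=-x+F(x),\qquad F(\rho e^{i\psi})=E\big\langle w(\theta)f(\rho\cos(\theta-\psi))\big\rangle. \tag{1}$$

By dominated convergence, $F$ is continuously differentiable away from the origin.

The desired dynamics are $\dot\psi=v(\psi)$ on the ring $\rho=1$. This requires

$$F(e^{i\psi})=h(\psi):=e^{i\psi}\,(1+iv(\psi)). \tag{2}$$

We call the drift $v$ *admissible* if Equation 2 has a solution $w$. As in [2], we take the solution of minimal norm.

The ring *attracts* if it is asymptotically stable under Equation 1, and *repels* if it is so in reversed time. Both attraction and instability carry over to the firing rates (Appendix A).

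## 4 The ring model with drift

Equation 2 is a convolution. Let $g_k$ be the Fourier coefficients of the tuning curve $f(\cos\theta)$, and $b_k$ those of its radial derivative $\cos\theta\,f'(\cos\theta)$. Both are real and even in $k$. Put $G_k=Eg_k^2$, and assume $G_1>0$, so that a static angle can be decoded.

Equation 2 becomes $E[w_kg_k]=h_k=\delta_{k,1}+iv_{k-1}$. The minimum-norm solution is

$$w_k=h_k\,g_k/G_k,$$

with $w_k=0$ if $G_k=0$. In particular, a trigonometric polynomial $v$ is admissible if $G_{j\pm1}>0$ for each of its harmonics $j$.

Differentiating Equation 1 at $\rho=1$ gives

$$\partial_\rho F=\sum_k\mu_kh_ke^{ik\psi},\qquad \mu_k=\frac{E[g_kb_k]}{G_k}, \tag{3}$$

where we set $\mu_k=0$ if $G_k=0$. The coefficients of this series are $E[w_kb_k]$, so it converges absolutely by Cauchy–Schwarz.

A small radial deviation grows at the rate $\lambda(\psi)=-1+\mathrm{Re}(e^{-i\psi}\partial_\rho F)$. Substituting $h_k$ and pairing the terms $j$ and $-j$ gives the following formula.

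**Theorem 1.** *For either kind of population and every admissible drift,*

$$\lambda=\lambda_0+Mv',\qquad \lambda_0=\mu_1-1, \tag{4}$$

*where $M$ multiplies the harmonic $j\neq0$ by*

$$m_j=\frac{\mu_{j+1}-\mu_{j-1}}{2j}.$$

*The ring attracts if $\lambda<0$ everywhere and repels if $\lambda>0$ everywhere. If $v$ has no zeros, the ring is a periodic orbit with transverse exponent*

$$\Lambda=\lambda_0+\frac{\langle (Mv')/v\rangle}{\langle 1/v\rangle}. \tag{5}$$

*It then attracts if $\Lambda<0$ and repels if $\Lambda>0$.*

The stability statements are proved in Appendix A.

For identical threshold-linear neurons,

$$\lambda_0=\frac{\sin2\theta_C}{\theta_C-\tfrac12\sin2\theta_C},$$

which is the eigenvalue $\lambda_2$ of [2]. For $k\ge2$, integration by parts gives

$$g_k=\frac{D_k}{\pi k(k^2-1)},\qquad D_k=\sin k\theta_C\cos\theta_C-k\cos k\theta_C\sin\theta_C,$$

and $b_k=g_k+\cos\theta_C\sin(k\theta_C)/(\pi k)$. Hence, when $D_k\ne0$,

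$$\mu_k=1+\frac{(k^2-1)\cos\theta_C\sin k\theta_C}{D_k}. \tag{6}$$

We exclude the marginal width $\theta_C=\pi/2$ throughout. A drift *obeys the width rule* if the ring attracts when $\theta_C>\pi/2$ and repels when $\theta_C<\pi/2$.

## 5 Applying the framework to skewed drift

Suppose that $v$ has no zeros and is mirror symmetric about some angle. Since $m_j$ is even in $j$, the function $Mv'$ is odd about that angle, and $\Lambda=\lambda_0$. Neither uniform rotation nor a sinusoidal modulation of its speed can therefore change the exponent.

A second harmonic can. For $n\ge2$, consider the positive profile

$$V_n(s)=5-4\cos s+2^{-n}\sin ns.$$

If $v=\epsilon V_n(j\psi)$ is admissible, with $\epsilon\neq0$, then

$$Mv'=m_jv'+\epsilon j\,(m_{nj}-m_j)\,n2^{-n}\cos nj\psi.$$

The first term does not contribute to Equation 5, because $\langle v'/v\rangle=0$. We obtain

$$\Lambda=\lambda_0+\kappa_n\,\epsilon j\,(m_{nj}-m_j), \tag{7}$$

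where $\kappa_n>0$ depends only on $n$ (Appendix B). If $m_{nj}\neq m_j$, the size and sign of $\epsilon$ set the exponent freely.

**Theorem 2.** *Suppose that the population is either*

*(a) smooth, with $G_k>0$ for all odd $k$, or*

*(b) made of identical threshold-linear neurons with $\theta_C\neq\pi/2$.*

*Then every real number is the exponent $\Lambda$ of an admissible drift that has no zeros and at most two nonconstant harmonics. In case (b), $\max|v|$ can be made arbitrarily small.*

The proofs are in Appendices B and C. Case (a) includes $f=\tanh$ and $f=\exp$, and allows heterogeneous gains and biases.

Low harmonics can suffice. For $\theta_C=\pi/3$ or $2\pi/3$, the drift

$$v(\psi)=\epsilon\,(25-20\cos2\psi-16\sin2\psi+16\sin4\psi) \tag{8}$$

has no zeros, and its exponent is exactly $\Lambda=\lambda_0+4\epsilon(2+\lambda_0)$ (Appendix B).

| Active fraction | Static rate $\lambda_0$ | $\epsilon$ | Exponent $\Lambda$ |
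|---|---|---|---|
| $1/3$ | $+1.410$ | $-1/8$ | $-0.295$ |
| $2/3$ | $-0.343$ | $+1/8$ | $+0.486$ |

The first row is a stable moving bump with narrow tuning. Its connectivity has rank two and no global inhibition, so it does not need the extra feature dimension used in Appendix C of [2].

Drift also affects discrete memories. At $\theta_C=2\pi/3$, Equation 6 gives $\mu_2=2$ and $\mu_4=-4$, so $m_3=-1$. The three intended attractors of $v=\epsilon\sin3\psi$, with $\epsilon>0$, have transverse rate $\lambda_0+3\epsilon$. They are saddles once $\epsilon>0.115$.

## 6 Applying the framework to weak drift

Equation 4 suggests that the width rule should at least hold when $v'$ is small. We define the *tolerance* $\tau(\theta_C)$ as the infimum of $\max|v'|$ over admissible drifts that violate the rule.

**Theorem 3.** *Consider identical threshold-linear neurons with $\theta_C\ne\pi/2$.*

*(a) If $\theta_C/\pi=p/q$ in lowest terms with $q$ odd, then*

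$$0<\tau(\theta_C)\le C/q.$$

*The constant $C$ is uniform on compact subsets of $(0,\pi)\setminus\{\pi/2\}$.*

*(b) For every other width, $\tau(\theta_C)=0$. Moreover, for each $0<\sigma<2$, every real exponent $\Lambda$ is attained by admissible drifts without zeros that are arbitrarily small in the Hölder norm $C^\sigma$.*

*(c) The value 2 is sharp for almost every width: for each $\sigma>2$, all admissible drifts that are small enough in $C^\sigma$ obey the rule.*

For example, a stable ring with two thirds of its neurons active tolerates weak drift. A ring with three quarters active does not.

The proof is in Appendix C, but the role of parity has a simple picture. Neurons whose preferred angles differ by $2\theta_C$ reach threshold at a common point of the ring. If they have opposite decoding weights, their kinks cancel along the ring while the jumps in their radial derivatives add. A chain of such neurons with alternating weights thus affects stability much more than it affects drift. The chain closes after $q$ steps, and the signs can alternate consistently only if $q$ is even. For irrational widths, it comes arbitrarily close to closing after an even number of steps.

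## 7 Heterogeneous thresholds

This cancellation relies on a shared threshold, which suggests a remedy.

**Theorem 4.** *Let the thresholds of a threshold-linear population have a positive, continuously differentiable density on $[-1,1]$. Then all trigonometric polynomial drifts are admissible, and every admissible drift satisfies*

$$\max|\lambda-\lambda_0|\le C\,\langle v'^2\rangle^{1/2},$$

*where $C$ depends only on the density. For the uniform density,*

$$\lambda_0=-\frac{64}{45\pi^2-128}\approx-0.202,\qquad m_j=0\quad\text{for }|j|\ge3.$$

The proof is in Appendix D. With uniform thresholds, an admissible drift without a first or second harmonic leaves the transverse rate exactly at its static value, however strong the drift is.

## 8 Higher-dimensional features

Now let the feature lie on the unit sphere in $\mathbb R^d$, with encoders distributed uniformly on that sphere. The drift is a tangent vector field $v$, and Equation 2 becomes $F(x)=x+v(x)$. The multipliers $\mu_k$ are defined as before, using spherical harmonics of degree $k$.

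**Theorem 5.** *Let $d\ge3$, and consider identical threshold-linear neurons with $\theta_C\neq\pi/2$.*

*(a) Every admissible polynomial drift has transverse rate $\lambda=\lambda_0+M\,\mathrm{div}\,v$. Here $\lambda_0=\mu_1-1$ has the sign of $\cos\theta_C$, and $M$ multiplies harmonics of degree $j\geq1$ by*

$$m_j=\frac{\mu_{j+1}-\mu_{j-1}}{2j+d-2}.$$

*In particular, such a drift obeys the width rule if its divergence vanishes.*

*(b) For every such width, there are admissible polynomial drifts of arbitrarily small $C^1$ norm that violate the rule. Each has a fixed point that attracts within the sphere, and whose transverse rate has the opposite sign to $\lambda_0$.*

The proof is in Appendix E. The drift acts on the local transverse rate only by compressing or stretching the manifold, which the rigid rotations of [2] do not do.

## 9 Discussion

Tuning width alone does not decide whether the NEF succeeds. For identical threshold-linear neurons on a sphere, at a non-marginal width, the rule tolerates all sufficiently weak drifts exactly when $d=2$ and the active fraction has an odd denominator.

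The arithmetic has a classical source. In the coordinate $\alpha$ defined by $\rho\cos\alpha=\cos\theta_C$, each Fourier mode of $F/\rho$ satisfies

$$(\partial_\alpha^2-2\cot\alpha\,\partial_\alpha)(F/\rho)=(\partial_\psi^2+1)(F/\rho).$$

Fitting the decoder is therefore a Dirichlet problem for a wave equation, and stability is read from the normal derivative. Small denominators are well known in such problems [11] and in related transforms on spheres [12]. The equation $D_k=0$ is Gutkin's equation $\tan k\theta_C=k\tan\theta_C$ from billiards [13]. Cyr [14] proved that it has no solution with $k\geq2$ and rational $\theta_C/\pi\in(0,1)\setminus\{1/2\}$. At those widths, all trigonometric polynomial drifts are thus admissible. Our proofs do not use this fact.

The results have several limits. Stability is local, and we have not estimated basins of attraction. The decoder is fitted only on the manifold. The weak drifts of Theorem 3(b) also need large weights, with a decoder coefficient of order $K$ at a high harmonic $K$. This is why they do not contradict persistence theory [10].

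Any fixed reversal in Theorem 2(b) survives in large finite networks and under weak regularization, in the sense described in Appendix A. The exact dichotomy of Theorem 3 concerns infinite networks with exact decoders. We have not determined how a fixed level of noise smooths it.

## Appendix A – From the transverse rate to network stability

**The feature plane.** Since $F$ is $C^1$ and the ring is invariant,

$$\dot\rho=(\lambda(\psi)+o(1))(\rho-1),\qquad \dot\psi=v(\psi)+o(1),$$

uniformly as $\rho\to1$. This settles the case in which $\lambda$ has constant sign.

If $v$ has no zeros, Equation 5 says that $\langle(\Lambda-\lambda)/v\rangle=0$. There is then a periodic function $u$ with $vu'=\Lambda-\lambda$. The coordinate $y=(\rho-1)e^{u(\psi)}$ satisfies $\dot y=(\Lambda+o(1))y$. This completes the proof of Theorem 1.

**The firing rates.** As in [2], each ring trajectory $x_*(t)$ defines filtered rates

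$$\bar r(t)=\int_0^\infty e^{-s}f(\phi x_*(t-s))\,ds.$$

Equation 2 gives $W\bar r=x_*$, so these rates form an invariant ring of the network. Any network trajectory satisfies

$$r(t)=e^{-T}r(t-T)+\int_0^Te^{-s}f(\phi x(t-s))\,ds.$$

Suppose that the feature ring attracts. A trajectory $x$ that stays close enough to it follows some $x_*$ as closely as desired over any window of fixed length $T$. For $t\geq T$, the $L^2$ distance from $r(t)$ to the rate ring is then $O(e^{-T})$, plus a term that vanishes as $x$ approaches the feature ring. Continuous dependence covers $t\le T$. Since $T$ is arbitrary, the rate ring is asymptotically stable.

Conversely, $W$ is bounded and onto, so every small displacement of $x$ is produced by a small displacement of $r$. Instability of the feature ring therefore implies instability of the rate ring.

**Finite size and regularization.** If $\Lambda\neq0$, the flow crosses the boundary of each thin annulus $|y|\le y_0$ strictly inwards or strictly outwards. This property persists under uniformly small changes of $F$. For identical neurons and a fixed trigonometric polynomial drift, two such changes are using $N$ equally spaced neurons with $N$ large, and adding a small ridge penalty to $G_k$ in the decoder.

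## Appendix B – Skewed drifts

**The constant in Equation 7.** With $\beta=2^{-n}$, we have

$$\kappa_n=n\beta\,\frac{\langle\cos ns/V_n\rangle}{\langle1/V_n\rangle}.$$

Put $V=5-4\cos s\ge1$. The Poisson kernel gives $\langle1/V\rangle=1/3$ and $\langle\cos ns/V\rangle=\beta/3$. The even part of $1/V_n$ is $V/(V^2-\beta^2\sin^2ns)$, which differs from $1/V$ by at most $\beta^2/((1-\beta^2)V)$. Hence

$$\langle\cos ns/V_n\rangle\ge\frac13\Big(\beta-\frac{\beta^2}{1-\beta^2}\Big)>0.$$

**Proof of Theorem 2(a).** A constant drift gives $\Lambda=\lambda_0$. The drifts $\epsilon V_n(2\psi)$ are admissible, so by Equation 7 it suffices to find $n$ with $m_{2n}\neq m_2$.

Suppose there is none. Summing $\mu_{j+1}-\mu_{j-1}=2jm_2$ over even $j$ gives

$$\mu_k=\mu_1+\tfrac12m_2(k^2-1)\qquad(k\text{ odd}). \tag{9}$$

Let $\eta_k$ be the Fourier coefficients of $f'(\cos\theta)$, and let $S_k=(E\eta_k^2)^{1/2}$. Since $2kg_k=\eta_{k-1}-\eta_{k+1}$ and $2b_k=\eta_{k-1}+\eta_{k+1}$,

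$$\frac{\mu_k}{k}=\frac{S_{k-1}^2-S_{k+1}^2}{E(\eta_{k-1}-\eta_{k+1})^2}.$$

For odd $k$, the denominator is positive and lies between $(S_{k-1}-S_{k+1})^2$ and $(S_{k-1}+S_{k+1})^2$. Therefore

$$\frac{|S_{k-1}-S_{k+1}|}{S_{k-1}+S_{k+1}}\le\min\Big(\frac{|\mu_k|}{k},\frac{k}{|\mu_k|}\Big).$$

By Equation 9, the right side is $O(1/k)$ whether or not $m_2$ vanishes. Thus $S_{k+1}\ge(1-C/k)S_{k-1}>0$ for all large odd $k$, and the even-indexed $S_k$ are bounded below by a fixed negative power of $k$. Smoothness forces decay faster than every power, a contradiction. ∎

For $f=\exp$, the $g_k$ are positive modified Bessel values. For $f=\tanh$, expand in the partial fractions $2z/(z^2+\pi^2(l+\frac12)^2)$, $l\geq0$. Each contributes a term of sign $(-1)^{(k-1)/2}$ to $g_k$ for odd $k>0$. Both functions therefore satisfy the hypothesis.

**The example.** Equation 8 is $v=\epsilon U(2\psi)$, where

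$$U(s)=|Q(e^{is})|^2,\qquad Q(z)=2(2-z)-iz(2z-1).$$

On the closed unit disc $|2z-1|\le|2-z|$, so $Q$ has no zeros there. Hence $U>0$, and $Q/U=1/\overline Q$ has no positive Fourier modes. For $\chi_n=\langle e^{-ins}/U\rangle/\langle1/U\rangle$, this gives

$$4\chi_1-(2-i)-2i\overline{\chi_1}=0,\qquad 4\chi_2-(2-i)\chi_1-2i=0.$$

The solution is $\chi_1=1/2$ and $\chi_2=1/4+3i/8$. As in the derivation of Equation 7,

$$\Lambda-\lambda_0=64\epsilon(m_4-m_2)\,\mathrm{Re}\,\chi_2=16\epsilon(m_4-m_2).$$

At both widths, $D_3$ and $D_5$ are nonzero, $\mu_3=1$ and $\mu_5=5$. So $m_2=-\lambda_0/4$ and $m_4=1/2$, which gives the stated exponent.

## Appendix C – Tolerance of identical neurons

Write $a=\theta_C$ and $T_k=\cot a\tan ka$. Equation 6 can be rewritten as

$$\mu_k=-kT_k+\frac{k(1-T_k^2)}{k-T_k}.$$

Along any sequence of large $k$ on which $\cos ka$ stays away from zero, we thus have $g_k\neq0$ and $\mu_k=-kT_k+O(1)$. If this holds for both $k=j\pm1$, then

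$$m_j=P(ja)+O(1/j),\qquad P(\gamma)=-\frac{\cos^2a}{\cos(\gamma+a)\cos(\gamma-a)}=-\frac{2\cos^2a}{\cos2\gamma+\cos2a}. \tag{10}$$

**Proof of Theorem 3(b).** We first find arbitrarily large integers $K$ with

$$Ka\equiv\pi/2+\delta\pmod\pi,\qquad|\delta|\le6\pi/K,\qquad\delta\tan a\ge0.$$

If $a/\pi$ has even denominator $q$, take odd multiples of $q/2$, with $\delta=0$.

If $a/\pi$ is irrational, take a reduced fraction with $|a/\pi-p/q|<q^{-2}$ and $q$ large. For $q\le K<2q$, the numbers $Ka/\pi$ modulo 1 are obtained from a grid of spacing $1/q$ by moving each point less than $1/q$. They therefore meet every closed interval of length $3/q$. Choose the interval that ends at $1/2$ and lies on the required side.

For these $K$,

$$D_K=\pm\cos\delta\cos a\,(1+K\tan\delta\tan a).$$

The last factor lies between 1 and a constant. Hence $g_K\neq0$, and

$$\mu_K=1+\frac{K^2-1}{1+K\tan\delta\tan a}\ge K^2/C.$$

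Set $j=K-1$. The drift $\epsilon V_3(j\psi)$ involves three further indices, $K-2$, $3K-2$ and $3K-4$.

- For the first two, $|\cos ka|\to|\sin2a|>0$, so $g_k\ne0$ and $\mu_k=O(K)$.
- For the third, $|\cos ka|\to|\sin4a|$, and the same holds unless $a=\pi/4$ or $3\pi/4$. At those widths $\cos ka=0$, so $g_k\neq0$ and $\mu_k=k^2>0$.

In all cases the drift is admissible, with $m_j\ge j/C$ and $m_{3j}\le C$ for large $j$. By Equation 7, any prescribed $\Lambda\ne\lambda_0$ is obtained with $\epsilon=O(j^{-2})$. The $C^\sigma$ norm of this drift is $O(j^{\sigma-2})$. Small constant drifts give $\Lambda=\lambda_0$. Taking $\Lambda=-\lambda_0$ shows that $\tau=0$. ∎

**Proof of Theorem 2(b).** Only odd denominators $q$ remain. Then $\cos ka$ takes finitely many values, none of them zero, so Equation 10 holds for all large $j$. Along $j\equiv1\pmod q$,

$$m_{3j}-m_j\to P(3a)-P(a).$$

This limit is nonzero, since $\cos6a-\cos2a=-2\sin4a\sin2a\neq0$. Equation 7 gives any $\Lambda\neq\lambda_0$ with $\epsilon=O(1/j)$, and constants give $\lambda_0$. ∎

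**Proof of Theorem 3(a).** The sequence $P(ja)$ has period $q$, so it can be written as $\sum_{l=0}^{q-1}c_le^{2\pi ijl/q}$. By Equation 10,

$$Mv'(\psi)=\sum_{l=0}^{q-1}c_l\,v'(\psi+2\pi l/q)+\sum_{j\neq0}O(1/|j|)\,(v')_j\,e^{ij\psi}.$$

Both sums are bounded by a constant times $\max|v'|$, the second by Cauchy–Schwarz. For small $\max|v'|$, the rate $\lambda$ therefore has the sign of $\lambda_0$ everywhere, and $\tau>0$.

For the upper bound, put $\delta=\pi/(2q)$. Let $j\to\infty$ in the residue class $(j+1)p\equiv(q+1)/2\pmod q$. Then $ja\equiv\pi/2+\delta-a\pmod\pi$, and $m_j-m_{3j}$ tends to

$$\frac{\cos^2a}{\sin\delta\,\sin(2a-\delta)}+\frac{\cos^2a}{\sin(4a-3\delta)\sin(2a-3\delta)}. \tag{11}$$

Now $4a-3\delta=l\delta$ with $l=8p-3\equiv1\pmod4$. The substitutions $l\mapsto l\pm4q$ and $l\mapsto2q-l$ preserve both $\sin l\delta$ and this congruence, and they bring $l$ into $[-q,q]$. So $\sin(4a-3\delta)$ is either at least $\sin\delta$ or at most $-\sin3\delta$.

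For large $q$, the modulus of Expression 11 is thus at least

$$\frac{\cos^2a}{|\sin2a|}\Big(\frac1{\sin\delta}-\frac1{\sin3\delta}\Big)-O(1)\ge q/C,$$

uniformly on the given compact set. Equation 7 yields $\Lambda=-\lambda_0$ with $|\epsilon|j=O(1/q)$, and hence $\max|v'|=O(1/q)$. The finitely many remaining fractions have finite tolerance by Theorem 2(b). ∎

**Proof of Theorem 3(c).** We have $|\mu_k|\le1+k^2/|D_k|$ and $|v_j|\le C|j|^{-\sigma}\|v\|_{C^\sigma}$. By Equation 4, it suffices to show that $\sum_k k^{2-\sigma}/|D_k|$ converges for almost every $a$.

Write $D_k=-R_k\cos(ka+\varphi_k)$, where $R_k\ge k\sin a$ and $\varphi_k=\arctan(k^{-1}\cot a)$. On a compact interval $I\subset(0,\pi)$, the phase $ka+\varphi_k$ has derivative between $k/2$ and $2k$ for large $k$. For $0<\alpha<1$, a change of variable therefore gives $\int_I|D_k|^{-\alpha}da\le Ck^{-\alpha}$.

Choose $\alpha$ with $(\sigma-1)\alpha>1$. Summing over large $k$,

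$$\int_I\Big(\sum_k\frac{k^{2-\sigma}}{|D_k|}\Big)^{\alpha}da\le C\sum_kk^{(1-\sigma)\alpha}<\infty.$$

Countably many intervals $I$ and a sequence $\sigma\downarrow2$ complete the proof. ∎

## Appendix D – Distributed thresholds

Let $\omega(c)$ be the density. No $g_k$ vanishes identically as a function of $c$, so all $G_k$ are positive.

The identity $zf'(z)=f-c\,\partial_cf$ gives $b_k=g_k-c\,\partial_cg_k$. We integrate $E[g_kb_k]$ by parts in $c$. Since $g_k=0$ at $c=1$,

$$\mu_k=\frac32+\frac{\int_{-1}^1c\,\omega'(c)\,g_k^2\,dc-\omega(-1)\,g_k(-1)^2}{2G_k}. \tag{12}$$

At $c=-1$ the tuning curve is $1+\cos\theta$, so the boundary term vanishes for $|k|\ge2$. For these $k$,

$$|\mu_k-\tfrac32|\le\tfrac12\max|\omega'/\omega|.$$

Hence $m_j=O(1/|j|)$, and Cauchy–Schwarz in Equation 4 gives the bound in Theorem 4.

For $\omega=1/2$, we have $\mu_k=3/2$ whenever $|k|\ge2$, so $m_j=0$ for $|j|\ge3$. Finally, $g_1(-1)=1/2$ and

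$$2G_1=\frac1{4\pi^2}\int_0^\pi(a-\sin a\cos a)^2\sin a\,da=\frac{\pi^2-128/45}{4\pi^2}.$$

Equation 12 then gives $\mu_1-1=-64/(45\pi^2-128)$. ∎

## Appendix E – Drift on spheres

Write $a=\theta_C$, $c=\cos a$ and $\nu=(d-2)/2$. Let $Z_k^\nu$ be the Gegenbauer polynomial normalized by $Z_k^\nu(1)=1$. By the Funk–Hecke formula, up to a common positive factor,

$$g_k=\int_c^1(t-c)Z_k^\nu(t)(1-t^2)^{\nu-1/2}dt,\qquad b_k=\int_c^1t\,Z_k^\nu(t)(1-t^2)^{\nu-1/2}dt.$$

Rodrigues' formula gives, for $k\geq1$,

$$\int_c^1Z_k^\nu(t)(1-t^2)^{\nu-1/2}dt=\frac{(1-c^2)^{\nu+1/2}}{2\nu+1}Z_{k-1}^{\nu+1}(c).$$

Integrating once more in $c$ gives $g_k$. It follows that $g_0,g_1,g_2>0$ and that $\mu_1-1$ has the sign of $c$. For $k\ge2$, $g_k$ is a positive multiple of $Z_{k-2}^{\nu+2}(c)$, and when it is nonzero,

$$\mu_k=1+\frac{(d+1)c}{1-c^2}\,\frac{Z_{k-1}^{\nu+1}(c)}{Z_{k-2}^{\nu+2}(c)}. \tag{13}$$

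**Proof of Theorem 5(a).** Let $\mathcal N$ multiply harmonics of degree $k$ by $\mu_k$, acting on each Cartesian component. As in Equation 3, $\lambda=\lambda_0+x\cdot\mathcal Nv$.

Let $Y$ be a harmonic of degree $j\ge1$, and let $\nabla$ denote the gradient on the sphere. The fields

$$\nabla Y+jYx\qquad\text{and}\qquad\nabla Y-(j+d-2)Yx$$

are the full gradients of the interior and exterior harmonic extensions of $Y$. Their components have degrees $j-1$ and $j+1$, and their difference is $(2j+d-2)Yx$. Since $\mathcal N$ is symmetric and $v\cdot x=0$,

$$\int Y\,x\cdot\mathcal Nv=\int v\cdot\mathcal N(Yx)=-m_j\int v\cdot\nabla Y=m_j\int Y\,\mathrm{div}\,v.$$

For constant $Y$ the left side is zero, because $\mathcal Nx=\mu_1x$. ∎

**Proof of Theorem 5(b).** Call $j$ *good* if $g_{j\pm1}\neq0$.

*Step 1: the good $m_j$ are unbounded, or they fail to converge along one parity class.* We use the classical expansion [15], valid for fixed $\alpha>0$ and $0<a<\pi$:

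$$Z_n^\alpha(\cos a)=A_n\Big[\cos\Theta+\frac{\alpha(1-\alpha)}{2n\sin a}\sin(\Theta+a)+O(n^{-2})\Big].$$

Here $\Theta=(n+\alpha)a-\alpha\pi/2$, and $n^\alpha A_n$ has a positive limit. With $\Phi_k=(k+\nu)a-\nu\pi/2$, Equation 13 becomes

$$\mu_k=1-(B+o(1))\,k\,\frac{\sin\Phi_k+O(1/k)}{\cos\Phi_k-B'k^{-1}\sin(\Phi_k+a)+O(k^{-2})}.$$

The constants $B$ and $B'$ are nonzero, and $g_k$ vanishes only when the denominator does. Wherever $\cos\Phi_{j\pm1}$ stay away from zero, large $j$ are good and

$$m_j=-\frac{B\sin2a}{\cos2\Phi_j+\cos2a}+o(1). \tag{14}$$

There are three cases.

- If $a/\pi$ is irrational, the phases are dense modulo $\pi$. Equation 14 gives arbitrarily large subsequential limits.
- Suppose $a/\pi$ is rational and $\cos\Phi_k=0$ on a residue class. There $|\sin(\Phi_k+a)|=|c|>0$, so $g_k\ne0$ for large $k$ and $|\mu_k|$ has order $k^2$. Since $|\cos\Phi_{k-2}|=|\sin2a|>0$, the indices $k-1$ are good and $m_{k-1}$ is unbounded.
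- Otherwise, Equation 14 holds for all large $j$, with a periodic main term. Convergence along both parities would force $\cos2\Phi_{j+1}=\cos2\Phi_{j-1}$, and hence $\sin2\Phi_j=0$, for all $j$. This contradicts $\sin2a\neq0$.

*Step 2: the transverse rate is unbounded in the $C^1$ norm.* Fix a point $x_0$ on the sphere. On admissible polynomial drifts, define the linear functional $L(v)=\lambda(x_0)-\lambda_0$.

For good $j$, put $Z=Z_j^\nu(x\cdot x_0)$ and

$$u_j=-\frac{\nabla Z}{j(j+d-2)}.$$

This field is admissible and $\mathrm{div}\,u_j=Z$, so $L(u_j)=m_j$.

In the polar angle $\vartheta$, $Z$ is a cosine polynomial of degree $j$ bounded by 1. Its Hessian has eigenvalues $\cot\vartheta\,Z'$ and

$$Z''=-j(j+d-2)Z-(d-2)\cot\vartheta\,Z'.$$

Bernstein's inequality gives $|Z'|\le j$ and $|Z''|\le j^2$. Since $Z'$ vanishes at the poles, also $|\cot\vartheta\,Z'|\le j^2$. Thus $u_j\to0$ uniformly and $\nabla u_j$ is uniformly bounded.

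Away from the poles $Z\to0$, because $d\ge3$, and so $\nabla u_j\to0$. At the two poles, $\nabla u_j$ equals $I/(d-1)$ and $(-1)^jI/(d-1)$. The pairs $(u_j,\nabla u_j)$ therefore converge pointwise and boundedly along each parity class.

If $L$ were bounded in the $C^1$ norm, the Hahn–Banach and Riesz theorems would express it as an integral of $(v,\nabla v)$ against finite measures. The good $m_j$ would then be bounded, and would converge along each parity class by dominated convergence. This contradicts Step 1.

*Step 3: the fixed point.* By Step 2, there are admissible polynomial drifts with $L(v)=-2\lambda_0$ and $\|v\|_{C^1}=\epsilon$ arbitrarily small.

Add a rotation field of size $O(\epsilon)$ so that the drift vanishes at $x_0$. Rotations are admissible and do not change $L$. Then add $C\epsilon\,\nabla(x\cdot x_0)$. This field is admissible because $g_0,g_2>0$, and it vanishes at $x_0$ with linearization $-C\epsilon I$.

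For a large fixed $C$, the point $x_0$ now attracts within the sphere. The sphere is invariant, so the Jacobian at $x_0$ is block triangular, with remaining eigenvalue $-\lambda_0+O(\epsilon)$. For wide tuning, $x_0$ is a saddle whose unstable direction leaves the sphere. For narrow tuning, it is asymptotically stable in $\mathbb R^d$. In both cases the width rule fails. ∎
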